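# The Maximum Number of Maximal Extendable Subgraphs in AND/OR Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal extendable subgraphs (MESs) were introduced by Mahanti, Ghose and Sadhukhan as the basic structures of search in cyclic AND/OR graphs. They stated that a graph with $N$ nodes has the most MESs when all its nodes are OR nodes, which gives about $eN\cdot N!$ of them. In this paper we ask whether AND nodes, which offer no choice, can nevertheless create MESs. We show that they create exponentially many. We keep the original conventions: loops are allowed, the order of construction is free, and a selection that would close a cycle is recorded in the MES. The maximum is then

$$(C_*+o(1))\,N^{-7/2}\left(\frac{2}{\ln 2}\right)^{N}N!,\qquad C_*\approx 5.26,$$

whether one counts the MESs below the start node or below all nodes. For large $N$, every graph with the most MESs below its start node has exactly two AND nodes, and we determine its structure. We also show that for $N\ge7$ the maximum number of solution graphs below the start node is $(N-1)^{N-3}$.

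## 1 Introduction

An AND/OR graph describes how a problem can be reduced to subproblems [Nilsson 1980]. A solution is built from the top down, by taking one child of each OR node and all children of each AND node. If the graph has cycles [Chakrabarti 1994; Jiménez and Torras 2000], this process may reach a node whose extension would close a cycle. [Mahanti, Ghose and Sadhukhan 2003] stop the process at such nodes and call the outcome a *maximal extendable subgraph*. Their definitions of solvability and cost are all stated in terms of MESs, so the number of MESs measures the space over which the search problem is posed.

That paper also considers how large this number can be. It argues that OR nodes provide more choices than AND nodes, and concludes that the complete OR graph is the worst case. This leaves aside a question that does not seem to have been examined: *how much can AND nodes add to the number of MESs, and how many AND nodes does it take?*

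An AND node has two effects that the argument does not account for. It brings many OR nodes into the same MES. It can also lie on many cycles at once, and each of these cycles can be cut in several places. Each effect turns out to be worth an exponential factor.

The contributions of this paper are the following.

1. We give a framework for counting MESs. It encodes the MESs of any graph by labelled forests that have an explicit generating function.

2. We show that with one AND node the maximum number of MESs is $e^{N+o(N)}N!$. We also determine the maximum number of solution graphs exactly, for $N\ge7$.

3. We show that a second AND node raises the base from $e=2.718\ldots$ to $2/\ln2=2.885\ldots$, and that further AND nodes do not help. We obtain the maximum up to a factor $1+o(1)$.

4. For large $N$, we describe the graphs with the most MESs below the start node. The start node is an AND node with every other node as a child. There is one more AND node, whose children are a fraction $0.12496\ldots+o(1)$ of the OR nodes. Every OR node has all $N$ nodes as children.

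## 2 Definitions and Previous Work

### 2.1 Definitions

An AND/OR graph $G$ is a finite directed graph with a start node $s$. Loops are allowed and parallel arcs are not. A node without children is a *leaf*, and is either terminal or nonterminal. Every other node is an *AND node* or an *OR node*. Arc costs play no part here. A *predecessor* of $v$ in a subgraph $M$ is any other node from which $v$ can be reached in $M$.

**Definition 2.1** An MES below $s$ is an acyclic subgraph $M$ that contains $s$ and in which every node is reachable from $s$, together with a *selected child* for each OR node of $M$. Each AND or OR node $v$ of $M$ is in one of two states.

i) *Extended.* If $v$ is an OR node, its only outgoing arc in $M$ leads to its selected child. If $v$ is an AND node, all its outgoing arcs are in $M$.

ii) *Blocked.* No arc of $M$ leaves $v$. If $v$ is an OR node, its selected child is $v$ or a predecessor of $v$ in $M$. If $v$ is an AND node, the same holds for at least one of its children.

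An MES is of *type-III* if it has a blocked node. Otherwise it is of *type-I* (a *solution graph*) if all its leaves are terminal, and of *type-II* if not. MESs below other nodes are defined in the same way.

**Remark 2.1**

(*i*) This restates Definition 3.2 of [Mahanti, Ghose and Sadhukhan 2003], which prescribes no order of construction. Every top-down construction ends in such an $M$. Conversely, every such $M$ is obtained by treating its extended nodes first and its blocked nodes last.

(*ii*) As in that paper, two MESs are distinct if they differ only in the selection of a blocked node.

(*iii*) No arc of $M$ enters $s$.

**Definition 2.2** Over all AND/OR graphs with $N$ nodes, $\mu(N)$ is the largest number of MESs below the start node, and $\mu_{\rm all}(N)$ is the largest total number of MESs below all nodes.

Throughout the paper we write

$$\rho=\frac{\ln2}{2},\qquad \kappa=1-\frac1{\sqrt e\,\ln 2},\qquad \nu=\frac{\ln 2}{1-\ln 2},\qquad \Phi_N=N!\,\rho^{-N}.$$

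### 2.2 Earlier Counts

In the complete OR graph with loops, an MES is a path on some $j$ nodes whose last node selects one of those $j$ nodes. The total over all roots is

$$\sum_{j=1}^N j\,\frac{N!}{(N-j)!}\;\sim\; eN\cdot N!. \tag{1}$$

Section 3.1 of [Mahanti, Ghose and Sadhukhan 2003] gives this sum as the value of $\mu_{\rm all}(N)$. We know of no later work on this quantity.

For acyclic AND/OR graphs there are algorithms that list solutions in order of cost [Ghosh et al. 2012] or up to equivalence [Wang et al. 2020]. Extremal counts of maximal acyclic substructures have been studied for tournaments [Moon 1971] and for undirected graphs [Fomin et al. 2008]. The objects counted there are vertex sets, with no root and no selections, so those bounds do not apply to MESs.

### 2.3 Results Used

By Cayley's formula, there are $r\,m^{m-r-1}$ forests on $m$ labelled nodes with $r$ prescribed roots, and $m^{m-2}$ rooted forests on $m-1$ labelled nodes. The exponential generating function of rooted trees is

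$$T(z)=\sum_{m\ge1}\frac{m^{m-1}}{m!}z^m .$$

It increases from $0$ to $1$ on $[0,1/e]$ and satisfies $T=ze^{T}$. For $z<1/e$ it also satisfies $zT'=T/(1-T)$. In particular,

$$T(\rho)=\ln2,\qquad \rho T'(\rho)=\nu,\qquad T((1-\kappa)\rho)=\tfrac12 .$$

These facts, and the product and exponential rules for labelled structures, can be found in [Flajolet and Sedgewick 2009]. In Section 3.3 we read a generating function as a probability distribution. This is the Boltzmann model of [Duchon et al. 2004].

We also need the following theorem [Bhattacharya and Ranga Rao 1976, Theorem 22.1].

**Local Limit Theorem.** *Let $S_m$ be the sum of $m$ independent copies of a random vector $X\in\mathbb Z^2$ with finite second moments. Suppose that the differences of the values of $X$ generate $\mathbb Z^2$. Let $g$ be the centred Gaussian density with the covariance of $X$, and put $y=(v-m\,\mathbb EX)/\sqrt m$. Then, as $m\to\infty$,*

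$$\sup_{v\in\mathbb Z^2}\,(1+|y|^2)\,\bigl|\,m\Pr(S_m=v)-g(y)\bigr|\to0 .$$

### 2.4 Motivation for Current Work

Let $s$ be an AND node with children $a,u,v$, and let $a$ be an AND node with the single child $v$. Suppose that the OR node $v$ selects $u$, and that the OR node $u$ selects $a$. These selections create the cycle $a\to v\to u\to a$. The node that is treated last becomes blocked, so one set of selections gives three MESs.

If $a$ has many children, it can lie on many such cycles, and the numbers of ways to cut them multiply. A count of the choices at OR nodes misses this effect. We need a description that also records which nodes are predecessors of which.

## 3 Framework for Counting MESs

### 3.1 Patterns

We call $s$, the AND nodes and the leaves *special*, and all other nodes *ordinary*. We write $k$ for the number of special nodes and $n=N-k$ for the number of ordinary nodes.

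**Definition 3.1** Take $n$ labelled nodes, of which $n_i$ belong to *class* $i$ for $0\le i\le r$, and take further symbols $s,a_1,\dots,a_r,b_1,\dots,b_l$. A *pattern* is a rooted forest on the $n$ nodes in which each tree has one of three roles.

i) It is *attached* to one of $b_1,\dots,b_l$.

ii) It is *attached* to some $a_j$, and all its nodes have class less than $j$. We write $U_j$ for the set consisting of $a_j$ and the nodes of the trees attached to it.

iii) It is *blocked* and has a *target*. The target is a node of the tree, or $s$, or a member of some $U_j$ where $j$ is at most the largest class in the tree.

The number of patterns is denoted by $P_l(\mathbf n)$, where $\mathbf n=(n_0,\dots,n_r)$.

Let $a_1,\dots,a_r$ be a list of distinct AND nodes of $G$ other than $s$. The class of an ordinary node is the largest $j$ for which it is a child of $a_j$, or $0$ if there is no such $j$. The symbols $b_i$ stand for the remaining $l=k-1-r$ special nodes other than $s$. In this way each list has its own set of patterns.

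**Lemma 3.1** *At most $eN!$ MESs below $s$ have no extended AND node. The other MESs below $s$ can be mapped one-to-one to pairs consisting of a list and a pattern for that list.*

**Proof.** An MES with no extended AND node is a path from $s$. There are at most $e(N-1)!$ such paths, and the last node has at most $N$ selections.

Let $M$ be any other MES. List its extended AND nodes other than $s$ in a topological order of $M$, as $a_1,\dots,a_r$. Each ordinary node has at most one outgoing arc in $M$, and $M$ is acyclic. Hence the arcs between ordinary nodes form trees directed towards their roots.

If the root of a tree is extended, attach the tree to the special node that the root selects. If the root is blocked, declare the tree blocked and take the selection of the root as its target. Make each ordinary node outside $M$ a blocked one-node tree whose target is itself. We check that the result is a pattern.

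*Attached trees.* Suppose a tree attached to $a_j$ contains a child of $a_i$. Then $a_i$ is a predecessor of $a_j$, so $i<j$.

*Blocked trees.* Suppose the target $u$ is outside the tree and is not $s$. Then $M$ has a path from $u$ to the root, and this path avoids $s$. Its last node outside the tree cannot be ordinary, so it is some $a_i$ with a child in the tree. Thus $i$ is at most the largest class in the tree. The first special node on the path is some $a_j$ with $j\le i$, and $u\in U_j$.

It remains to recover $M$. The list and the pattern give the outgoing arcs and the selection of every node of $M$ other than $s$. If $s$ is an AND node, we obtain $M$ by following arcs from $s$.

If $s$ is an OR node, then $M$ begins with a path from $s$ to an extended AND node, from which all the remaining nodes are reachable. This AND node must be $a_1$. By acyclicity, $U_1$ is exactly this path with $s$ removed. So the pattern also determines the selection of $s$. $\Box$

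### 3.2 The Generating Function of Patterns

Give class $i$ the variable $z_i$, and put

$$z=\sum_{i=0}^r z_i,\qquad x_j=\sum_{i<j}z_i,\qquad D_j=T(z)-T(x_j),\qquad H(z)=e^{T(z)+zT'(z)}.$$

The series $D_j$ counts the rooted trees that contain a node of class at least $j$. In particular its coefficients are nonnegative.

**Lemma 3.2** *The series $F=\sum_{\mathbf n}P_l(\mathbf n)\prod_i z_i^{n_i}/n_i!$ is given by*

$$F=H(z)\,e^{lT(z)}\prod_{j=1}^r\ \sum_{m\ge1}\frac{m^{m-1}}{m!}\,x_j^{m-1}e^{mD_j}. \tag{2}$$

**Proof.** Fix the sizes $m_j=|U_j|$. The trees attached to $a_j$ form a rooted forest on $m_j-1$ nodes of class less than $j$. They contribute $m_j^{m_j-2}x_j^{m_j-1}/(m_j-1)!$. The trees attached to each $b_i$ contribute $e^{T(z)}$.

A blocked tree with $t$ nodes and largest class $\lambda$ has $t+1+\sum_{j\le\lambda}m_j$ possible targets. So the blocked trees contribute $\exp\bigl(zT'(z)+T(z)+\sum_jm_jD_j\bigr)$. Multiplying these factors and summing over the $m_j$ gives (2). $\Box$

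The next lemma is the source of the constant $2/\ln 2$.

**Lemma 3.3** *Let $p=(p_0,\dots,p_r)$ be a probability vector, and set $z_i=\rho p_i$. Put $w_j=x_je^{D_j}$ and $d_j=p_j+\dots+p_r-\kappa$. Then*

$$e\,w_j\le \exp(-\rho^2d_j^2),$$

*and $w_j=1/e$ when $d_j=0$. The $j$th sum in (2) equals $e^{D_j+T(w_j)}$, and $F\le H(\rho)(2e)^{r+l}$.*

**Proof.** Let $\theta=T(x_j)\in[0,\ln2]$. Since $x_j=\theta e^{-\theta}$ and $e^{T(z)}=2$, we have $e\,w_j=2\theta e^{1-2\theta}$.

The function $\ln t+1-t$ and its derivative vanish at $t=1$, and its second derivative is below $-1/2$ on $(0,2\ln2]$. Taking $t=2\theta$ gives $e\,w_j\le\exp(-(\theta-\frac12)^2)$. Now $x_j=(1-\kappa)\rho-\rho d_j$ and $T'\ge1$. Hence $|\theta-\frac12|\ge\rho|d_j|$, and $\theta=\frac12$ when $d_j=0$.

As $w_j\le1/e$, the $j$th sum converges, and it equals

$$e^{D_j}\sum_{m\ge1} \frac{m^{m-1}}{m!}w_j^{m-1}=e^{D_j+T(w_j)}\le2e .$$

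Finally, $e^{lT(z)}=2^l$. $\Box$

### 3.3 A Random Model

Keep $z_i=\rho p_i$. Let $Z$ be the random vector for which $\Pr(Z=\mathbf n)$ is the term of $F$ indexed by $\mathbf n$, divided by $F$. Write $\mathrm{Mult}_p(\mathbf n)=n!\prod_ip_i^{n_i}/n_i!$ for the multinomial probability. Whenever this is positive,

$$P_l(\mathbf n)=\Phi_n\,F\;\frac{\Pr(Z=\mathbf n)}{\mathrm{Mult}_p(\mathbf n)}. \tag{3}$$

A product of series corresponds to a sum of independent vectors. The exponential of a series that counts trees corresponds to independent Poisson numbers of trees of each kind, whose means are the values of the corresponding terms. By (2), $Z$ can therefore be generated from the following independent objects.

1. A Poisson collection $Y$ of trees, for the factor $H(z)e^{lT(z)}$.

2. For each $j$, an integer $m_j\ge1$ with
$$\Pr(m_j=m)=\frac{m^{m-1}}{m!}\,w_j^{m-1}e^{-T(w_j)}\le 2m^{-3/2}(e\,w_j)^{m-1}. \tag{4}$$
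The inequality follows from Stirling's formula.

3. For each $j$, an infinite sequence of single nodes, each of class $i<j$ with probability $z_i/x_j$. If $x_j=0$, then $m_j=1$ and this sequence is not needed.

4. For each $j$, an infinite sequence of *batches*. A batch is a Poisson collection of trees for the factor $e^{D_j}$.

The vector $Z$ counts, by class, the nodes in $Y$ together with the first $m_j-1$ single nodes and the first $m_j$ batches for each $j$. We write $|Y|$ and $|Z|$ for the total numbers of nodes.

Below, $c$ and $C$ denote positive constants that depend only on $r$ and $l$. Their values may change from line to line.

**Lemma 3.4** *We have $\Pr(|Y|\ge y)\le Ce^{-cy}$. Moreover, for some $\varepsilon>0$ that depends only on $r$,*

$$\Pr\bigl(|Z|=n\text{ and }m_j\le\varepsilon n\text{ for all }j\bigr)\le Ce^{-cn}.$$

**Proof.** Let $t=1.05$, so that $t\rho<1/e$. Then $\mathbb E\,t^{|Y|}\le H(t\rho)e^l$. The size $B$ of a batch satisfies $\mathbb E\,t^{B}\le e^{T(t\rho)}\le e$. Hence, given any values $m_j\le\varepsilon n$, we have $\mathbb E\,t^{|Z|}\le C(et)^{r\varepsilon n}$. Both statements follow from Markov's inequality, once $\varepsilon$ is small enough that $(et)^{r\varepsilon}<t$. $\Box$

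**Lemma 3.5** *Let $p=\mathbf n/n$.*

*i) $1/\mathrm{Mult}_p(\mathbf n)\le\prod_{i=0}^r e\sqrt{1+n_i}$.*

*ii) Fix $\alpha>0$. If the entries of $\mathbf v$ have sum $J$ with $\alpha n\le J\le n$, then $\mathrm{Mult}_p(\mathbf v)=O(\mathrm{Mult}_p(\mathbf n))$. The implied constant depends only on $\alpha$ and $r$.*

**Proof.** (i) Use $n^n/n!\le e^n$ and $n_i!/n_i^{n_i}\le e\sqrt{1+n_i}\,e^{-n_i}$.

(ii) Let $\pi_\lambda(v)=e^{-\lambda}\lambda^v/v!$. Then

$$\mathrm{Mult}_p(\mathbf v)=\frac{\prod_i\pi_{Jp_i}(v_i)}{\pi_J(J)},\qquad \mathrm{Mult}_p(\mathbf n)=\frac{\prod_i\pi_{n_i}(n_i)}{\pi_n(n)} .$$

By Stirling's formula, $\max_v\pi_\lambda(v)=\Theta((1+\lambda)^{-1/2})$. For integer $\lambda$ the maximum is attained at $v=\lambda$. The claim follows because $Jp_i\ge\alpha n_i$ and $J\le n$. $\Box$

## 4 Graphs with One AND Node

### 4.1 The Graph $G_1$

In $G_1(N)$, the start node is an AND node whose children are all the other nodes. Each of these is an OR node with all $N$ nodes as children.

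An MES below $s$ is a rooted forest on the OR nodes in which each root selects $s$ or a node of its own tree. The number of MESs is therefore $h_{N-1}$, where $h_0=1$ and

$$h_n=\sum_{j=1}^n\binom{n-1}{j-1}(j+1)\,j^{j-1}\,h_{n-j}.$$

Table 1 shows that for $N=6$, the MESs below $s$ alone already outnumber the total (1).

| $N$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Complete OR graph, below $s$ | 11 | 49 | 261 | 1631 | 11743 |
| Complete OR graph, below all nodes | 33 | 196 | 1305 | 9786 | 82201 |
| $G_1(N)$, below $s$ | 10 | 80 | 876 | 12142 | 203296 |

Table 1: Numbers of MESs in small graphs

### 4.2 Analysis

We first show that one AND node is enough to maximize the number of solution graphs.

**Theorem 4.1** *For $N\ge7$, a graph with $N$ nodes has at most $(N-1)^{N-3}$ MESs of type-I or type-II below $s$. Some graph with one AND node has exactly this many solution graphs below $s$.*

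**Proof.** Turn one OR node of $G_1(N)$ into a terminal leaf. The solution graphs then correspond to the trees on the $N-1$ nodes other than $s$, directed towards that leaf. There are $(N-1)^{N-3}$ of these.

For the upper bound we may assume that $G$ has a leaf $t\ne s$. Let $r=k-1\ge1$. Given an MES with no blocked node, join every ordinary node outside it to $t$. The arcs that leave ordinary nodes now form a forest on the $N-1$ nodes other than $s$, rooted at the $r$ special nodes. There are $r(N-1)^{N-2-r}$ such forests.

*Case I: $s$ is an AND node.* The forest determines the MES, and $r\le(N-1)^{r-1}$.

*Case II: $s$ is an OR node and $r\ge3$.* The forest and the selection of $s$ determine the MES. There are at most $N-1$ selections, and $r\le(N-1)^{r-2}$.

*Case III: $s$ is an OR node and $r\le2$.* At most $e(N-2)!$ of the MESs are paths of OR nodes ending at a leaf. If there are others, the special nodes are $s$, $t$ and an AND node $a$. Each such MES is determined by a path from $s$ to $a$ with some number $j$ of inner nodes, and a tree rooted at $t$ on $N-2-j$ nodes. Their number is at most

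$$\sum_{j=0}^{N-3}\frac{(N-3)!}{(N-3-j)!}(N-2-j)^{N-4-j}\le(N-2)^{N-3},$$

since each term is at most $(N-2)^{N-4}$. For $N\ge7$ we have $e(N-2)!\le(N-2)^{N-3}$ and $2(N-2)^{N-3}\le(N-1)^{N-3}$. $\Box$

Since $(N-1)^{N-3}=e^{N-o(N)}N!$, the next bound is tight.

**Theorem 4.2** *In any graph with $N$ nodes, the number of MESs below $s$ with at most one extended AND node is at most $e^{N+o(N)}N!$.*

**Proof.** Fix $0<z<1/e$, and apply Lemma 3.1 to the MESs with exactly one extended AND node. At most $N$ lists occur. For each of them, set $z_i=zn_i/n$; the case $n=0$ is trivial.

If $s$ is an AND node, then $r=0$. If $s$ is an OR node, then $r=1$ and the forest attached to $a_1$ is a single path, possibly empty. For such patterns the sum in (2) is replaced by $\sum_m x_1^{m-1}e^{mD_1}$. With $\theta=T(x_1)$ we have

$$x_1e^{D_1}=\theta e^{-2\theta}e^{T(z)}\le\tfrac12,$$

so this sum is at most $2e$. In both cases the generating function has value at most $2e^{l+1}H(z)$.

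A term of a nonnegative series is at most its sum. By Lemma 3.5(i), each list therefore accounts for at most $2e^{l+3}H(z)(1+n)\,n!\,z^{-n}$ MESs. Since $e<1/z$ and $n+l\le N$, the total is $O(N^2\,N!\,z^{-N})$, with a constant that depends only on $z$. Now let $z$ tend to $1/e$. $\Box$

Since $e<1/\rho$, this bound is exponentially smaller than $\Phi_N$.

## 5 Graphs with Two AND Nodes

### 5.1 The Graph $G_2$

For $1\le q\le N-2$, the graph $G_2(N,q)$ has two AND nodes $s$ and $a$, and $n=N-2$ OR nodes.

1. The children of $s$ are all the other nodes.
2. The children of $a$ are $q$ of the OR nodes.
3. The children of each OR node are all $N$ nodes.

### 5.2 An Example

In $G_2(4,1)$, let $v$ be the child of $a$ and let $u$ be the other OR node.

Suppose first that $a$ is extended. If $u$ is extended to $a$, then $v$ is blocked and has 4 possible selections. If $u$ and $v$ are both blocked, they have $2\cdot3$ selections. If one of them is extended to the other, there are $2\cdot4$ possibilities. This gives 18 MESs.

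Suppose next that $a$ is blocked, so that $v$ is a predecessor of $a$. There are 4 MESs with the arc $(v,a)$, and one with the path $v\to u\to a$. In all, the 16 ways of selecting children give 23 MESs.

### 5.3 Analysis of $G_2$

Define

$$\sigma^2=\nu\kappa(1-\kappa)-4\kappa^2\approx0.1845,\qquad \gamma=\frac{\nu}{2\sigma^2}-\frac1{2\kappa(1-\kappa)}>0,$$

$$C_*=(\ln2)^2\,e^{\nu+1/2}\,\frac{\nu\sqrt{\kappa(1-\kappa)}}{\sigma\sqrt{2\pi}}\approx5.26 .$$

**Theorem 5.1** *Let $q=\kappa n+\xi\sqrt n$. Uniformly for $\xi$ in any bounded interval, the number of MESs below $s$ in $G_2(N,q)$ is*

$$\bigl(C_*e^{-\gamma\xi^2}+o(1)\bigr)\,N^{-7/2}\,\Phi_N .$$

**Proof.** By Theorem 4.2 we may ignore the MESs in which $a$ is blocked.

*Reduction to patterns.* On the remaining MESs, the map of Lemma 3.1 is onto the patterns with $r=1$ and $l=0$. To see this, take such a pattern and add all the arcs that leave $s$ and $a$. The children of $a$ lie in blocked trees, so no cycle arises. Every permitted target is the root of its tree or a predecessor of that root. Hence the number we need is $P_0(n-q,q)$.

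Apply (3) with $p=(1-\kappa,\kappa)$. Then $T(x_1)=\frac12$ and $w_1=1/e$. Therefore

$$F=2e^{\nu}\cdot2e^{-1/2}\cdot e=4e^{\nu+1/2},\qquad \Pr(m_1=m)=\frac{m^{m-1}e^{-m}}{m!}\sim\frac{m^{-3/2}}{\sqrt{2\pi}} .$$

By the de Moivre–Laplace theorem,

$$\mathrm{Mult}_p(n-q,q)\sim\frac{e^{-\xi^2/(2\kappa(1-\kappa))}}{\sqrt{2\pi n\kappa(1-\kappa)}} . \tag{5}$$

*A random walk.* Consider one batch together with one extra node of class 0. Let $X=(L,Q)$, where $L$ is the number of these nodes and $Q$ is the number of them in class 1. Record $Y$ in the same two coordinates. Then $Z=(n-q,q)$ exactly when

$$S_{m_1}=(n+1,q)-Y,$$

where $S_m$ is a sum of $m$ independent copies of $X$.

The vector $X$ has exponential moments. It takes the values $(1,0)$, $(2,1)$ and $(3,1)$, whose differences generate $\mathbb Z^2$. So the Local Limit Theorem applies.

Up to normalization, $X$ is generated by $z_0\exp(T(z_0+z_1)-T(z_0))$. Since $z_0T'(z_0)=1$, differentiation gives

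$$\mathbb EL=1+\nu-1=\nu,\qquad \mathbb EQ=\kappa\nu .$$

Up to an additive constant, the cumulant generating function of $Q-\kappa L$ is

$$-\kappa t+T\bigl(z_0e^{-\kappa t}+z_1e^{(1-\kappa)t}\bigr)-T\bigl(z_0e^{-\kappa t}\bigr).$$

At $t=0$, the argument of the first $T$ has first derivative $0$ and second derivative $\rho\kappa(1-\kappa)$. Also $(z\,d/dz)^2T=T/(1-T)^3$, which equals 4 at $z_0$. Hence

$$\mathrm{Var}(Q-\kappa L)=\nu\kappa(1-\kappa)-4\kappa^2=\sigma^2 .$$

*Summing over $m_1$.* By Lemma 3.4, the cases $|Y|>\ln^2n$ and $m_1\le\varepsilon n$ contribute $o(n^{-2})$ to $\Pr(Z=(n-q,q))$. So fix $Y$ with $|Y|\le\ln^2n$, put $v=(n+1,q)-Y$, and let $\Lambda$ be a large constant.

First let $m>\varepsilon n$ and $|m-n/\nu|>\Lambda\sqrt n$. The Local Limit Theorem gives

$$\Pr(S_m=v)=O(|v-m\,\mathbb EX|^{-2})=O((m-n/\nu)^{-2}).$$

Since $\Pr(m_1=m)=O(n^{-3/2})$, these values of $m$ contribute $O(n^{-2}/\Lambda)$.

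Now let $m=n/\nu+t\sqrt n$ with $|t|\le\Lambda$. The same theorem gives, uniformly,

$$\Pr(S_m=v)=\frac\nu n\Bigl(g\bigl(-\nu^{3/2}t,\ \sqrt\nu\,\xi-\kappa\nu^{3/2}t\bigr)+o(1)\Bigr).$$

Here $\Pr(m_1=m)\sim(\nu/n)^{3/2}/\sqrt{2\pi}$, and the sum over $m$ is a Riemann sum in $t$ with spacing $n^{-1/2}$. Substitute $u=-\nu^{3/2}t$. Letting $n\to\infty$ and then $\Lambda\to\infty$, we obtain

$$\Pr(Z=(n-q,q))\sim\frac{\nu}{\sqrt{2\pi}\,n^2}\int_{-\infty}^\infty g(u,\sqrt\nu\,\xi+\kappa u)\,du=\frac{\nu}{2\pi\sigma n^2}\,e^{-\nu\xi^2/(2\sigma^2)}. \tag{6}$$

The last step holds because the integral is the density at $\sqrt\nu\,\xi$ of a centred Gaussian variable with variance $\sigma^2$.

Substitute (5) and (6) into (3). Since $\Phi_n\sim\rho^2N^{-2}\Phi_N$ and $4\rho^2=(\ln2)^2$, the theorem follows. $\Box$

## 6 Arbitrary Graphs

### 6.1 Upper Bounds

**Lemma 6.1** *Fix $r$ and $l$, and let $d_j=(n_j+\dots+n_r)/n-\kappa$.*

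*(a) We have*
$$P_l(\mathbf n)\le C\,\Phi_n\Bigl(e^{-cn}+n^{-3/2}\sum_{j=1}^re^{-cnd_j^2}\Bigr).$$

*(b) Let $R$ be a set of nodes of class 0. The number of patterns in which no blocked two-node tree has its non-root node in $R$ is at most $Cn^Ce^{-c|R|}\Phi_n$.*

**Proof.** (a) Apply (3) with $p=\mathbf n/n$. By Lemma 3.3, $F\le C$. By Lemma 3.5(i), $1/\mathrm{Mult}_p(\mathbf n)$ is at most polynomial in $n$. So events of exponentially small probability are absorbed by the term $e^{-cn}$. In view of Lemma 3.4, it remains to bound $\Pr(Z=\mathbf n,\ m_j>\varepsilon n)$ for each $j$.

*Case I: $d_j<-\kappa/2$.* Then $\Pr(m_j>\varepsilon n)$ is exponentially small, by (4) and Lemma 3.3.

*Case II: $d_j\ge-\kappa/2$.* Then some class $h\ge j$ has $p_h\ge\kappa/(2r)$. The two-node trees whose root has class $h$ contribute $z_hz$ to $D_j$. Each batch for $j$ therefore contains a Poisson number of them, with mean $\rho^2p_h$. Their non-root nodes have independent classes with distribution $p$.

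Call these non-root nodes *free* if they lie in the first $\lceil\varepsilon n\rceil$ batches for $j$, and let $J$ be the number of free nodes. Then $J$ is Poisson with mean at least $2\alpha n$, for a constant $\alpha>0$. So $J<\alpha n$ has exponentially small probability. If $m_j>\varepsilon n$, all the free nodes are counted in $Z$, and $|Z|=n$ forces $J\le n$. We may thus assume $\alpha n\le J\le n$.

Condition on everything except $m_j$ and the classes of the free nodes. The size $|Z|$ does not depend on those classes, and it is a strictly increasing function of $m_j$. Hence at most one value of $m_j$ above $\varepsilon n$ gives $|Z|=n$. By (4) and Lemma 3.3, this value has probability at most $Cn^{-3/2}e^{-cnd_j^2}$.

Given this value, the event $Z=\mathbf n$ prescribes how many free nodes fall in each class. By Lemma 3.5(ii), this has probability at most $C\,\mathrm{Mult}_p(\mathbf n)$. Substituting in (3) proves (a).

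(b) Treat $R$ as a class of its own, by splitting $z_0$ into two variables. Excluding the stated trees deletes their terms from the exponents in (2). Hence (3) holds for the restricted count if we add to the event $Z=\mathbf n$ the requirement that no excluded tree is drawn.

In the proof of (a), every case had exponentially small probability except Case II with $m_j>\varepsilon n$ and $J\ge\alpha n$. In that case all the free nodes must now avoid $R$. This has probability $(1-|R|/n)^J\le e^{-\alpha|R|}$. Dividing by the multinomial probability costs a polynomial factor. $\Box$

**Theorem 6.1** *A graph with $N$ nodes, of which $k$ are special, has*

$$O\bigl(N^{-\min(k+3/2,\;5)}\,\Phi_N\bigr)$$

*MESs below $s$. The implied constant is absolute.*

**Proof.** The $eN!$ exceptional MESs of Lemma 3.1 are within the bound.

*Case I: $k\le9$.* The number of lists is bounded. By Lemma 6.1(a), each has $O(n^{-3/2}\Phi_n)=O(N^{-k-3/2}\Phi_N)$ patterns.

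*Case II: $10\le k\le N/100$.* There are at most $e(k-1)!\le k!$ lists. For each list, add empty classes until there are $k$ classes, so that $\sum_i(1+n_i)=N$. Lemma 3.5(i) and the inequality of arithmetic and geometric means give

$$1/\mathrm{Mult}_p(\mathbf n)\le e^k(N/k)^{k/2}.$$

Also $k!\,n!=N!/\binom Nk\le N!\,(k/N)^k$. By (3) and Lemma 3.3, the number of patterns over all lists is at most

$$k!\,\Phi_n\,H(\rho)\,(2e^2)^k(N/k)^{k/2}\le H(\rho)\,\Phi_N\,(27k/N)^{k/2},$$

since $(2e^2\rho)^2<27$. The last factor decreases with $k$ in this range, so it is at most $(270/N)^5$.

*Case III: $k>N/100$.* In an MES, an OR node has at most $2N+1$ possible states, including absence. Any other node has at most 3. Hence there are at most $(2N+1)^{0.99N+1}3^N=o(N!)$ MESs. $\Box$

### 6.2 The Extremal Graphs

**Lemma 6.2** *Let $G$ be obtained from $G_2(N,q)$ by deleting one or more arcs that leave $s$ or OR nodes, so that every node keeps a child. Then $G$ has strictly fewer MESs below $s$.*

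**Proof.** Complete an MES $M$ of $G$ to an MES $M'$ of $G_2(N,q)$ as follows. Add each missing OR node as a blocked node that selects itself. If $a$ is missing, add it as an extended node. Then add all the arcs that leave $s$.

No cycle arises, and no node loses a predecessor, so $M'$ is an MES. We recover $M$ as the part of $M'$ that is reachable through the arcs that leave $s$ in $G$. Thus the map is one-to-one. We suppose that it is onto, and show that no arc was deleted.

Let $v$ be an OR node and let $w$ be any node. Consider the MES of $G_2(N,q)$ in which $a$ is extended, every OR node other than $v$ is extended to $v$, and $v$ is blocked and selects $w$. It is valid because every other node is a predecessor of $v$. For the same reason its preimage contains $v$. So $(v,w)$ is an arc of $G$.

When $w=a$, the preimage must also contain $a$, as a predecessor of $v$. The only arc that enters $a$ comes from $s$. So $(s,a)$ is an arc of $G$.

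Finally, let $v$ be extended to $a$, and let every other OR node select itself. Let $a$ be blocked if $v$ is its child, and extended otherwise. The preimage of this MES contains $v$, since $v$ does not select itself. The only arc that enters $v$ comes from $s$. So $(s,v)$ is an arc of $G$. $\Box$

**Theorem 6.2 (Extremal Theorem for MESs)** *We have*

$$\mu(N)\sim C_*\,N^{-7/2}\left(\frac2{\ln2}\right)^N N!.$$

*For all sufficiently large $N$, every graph with $N$ nodes and $\mu(N)$ MESs below its start node is isomorphic to some $G_2(N,q)$, and $q=\kappa N+o(\sqrt N)$.*

**Proof.** Theorem 5.1 with $q=\lfloor\kappa n\rfloor$ gives $\mu(N)\ge(C_*-o(1))N^{-7/2}\Phi_N$. Let $G$ be an extremal graph, with $N$ large.

By Theorem 6.1, $G$ has at most two special nodes. By Theorem 4.2, some MES below $s$ has two extended AND nodes. These must be $s$ and one other node $a$, and all remaining nodes are OR nodes. Since $s$ and $a$ are extended together, neither has a loop, and $s$ is not a child of $a$. Hence $G$ is a subgraph of $G_2(N,q)$, where $q$ is the number of children of $a$. By Lemma 6.2, $G=G_2(N,q)$.

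Write $q=\kappa n+\xi\sqrt n$. By Lemma 6.1(a) and Theorem 4.2, $G$ has at most $(Ce^{-c\xi^2}+o(1))N^{-7/2}\Phi_N$ MESs below $s$. Comparison with the lower bound shows that $\xi$ is bounded. Theorem 5.1 now applies to $G$. Since $\gamma>0$, it gives $\xi\to0$ and the stated formula. $\Box$

### 6.3 MESs below All Nodes

We can now replace (1) by the correct asymptotic value.

**Theorem 6.3** $\mu_{\rm all}(N)\sim\mu(N)$.

**Proof.** Clearly $\mu_{\rm all}(N)\ge\mu(N)$. Call a quantity *negligible* if it is $o(N^{-7/2}\Phi_N)$. We apply the preceding results with each node in turn as the start node.

If $G$ has at most one AND node, the total is negligible by Theorem 4.2. If $G$ has at least three nodes that are AND nodes or leaves, then at most three roots give $k=3$, and all others give $k\ge4$. By Theorem 6.1, the total is then $O(N^{-4}\Phi_N)$.

So suppose that $G$ has exactly two AND nodes $a$ and $a'$, and no leaf. Let $R$ be the set of OR nodes that are children of neither.

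*Case I: $|R|>\sqrt N$.* Consider an MES below any node $s$ that has an extended AND node. Let $v$ be the non-root node of a blocked two-node tree in its pattern. Some arc of the MES enters $v$.

This arc does not come from an ordinary node, since the tree would then be larger. It does not come from $s$ if $s$ is an OR node, since the MES would then be a path of three OR nodes. So it comes from an AND node, and $v\notin R$.

Lemma 6.1(b), applied to $R\setminus\{s\}$, shows that these MESs are negligible even when summed over all $s$. The others number at most $N\cdot eN!$.

*Case II: $|R|\le\sqrt N$.* By Theorem 4.2, we need only count the MESs in which both $a$ and $a'$ are extended.

If the root of such an MES is an OR node, it lies in $R$, because no arc enters the root. By Theorem 6.1 with $k=3$, these roots contribute $O(\sqrt N\cdot N^{-9/2}\Phi_N)$, which is negligible.

One of the AND nodes, say $a$, has at least $(N-2-\sqrt N)/2$ OR children. For the root $a'$ and the list consisting of $a$, we then have $d_1\ge1/3$ when $N$ is large. So the root $a'$ contributes a negligible number, by Lemma 6.1(a). The remaining root $a$ contributes at most $\mu(N)$. $\Box$

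**Remark 6.1**

(*i*) The extremal graphs have no leaves, and hence no solution. Requiring a solution costs only a factor of order $N$. Add to an extremal graph on $N-1$ nodes a terminal leaf that is a child of every OR node. Then $s$ has a solution graph, and there are $\Omega(N^{-9/2}\Phi_N)$ MESs below $s$. By Theorems 4.2 and 6.1, no graph with a leaf exceeds this order.

(*ii*) There are fewer than $N^N$ ways to select children in $G_2(N,q)$. In an extremal graph, one set of selections therefore gives on average $(2/(e\ln2))^{N+o(N)}$ different MESs, where $2/(e\ln2)=1.061\ldots$. These MESs arise from different orders of construction.

(*iii*) The base $2/\ln2$ depends on the conventions in Remark 2.1. If the order of construction is fixed by a deterministic rule, or if the selections of blocked nodes are forgotten, there are at most $N^N$ MESs below a node. Solution graphs are unaffected by either change. By Theorem 4.1 the maximum is then $e^{N+o(N)}N!$, which is still exponentially larger than (1).

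## 7 Summary and Future Work

We have determined how AND nodes affect the number of MESs. Relative to $N!$, the maximum grows only polynomially for OR graphs. It grows with base $e$ when one AND node is allowed, and with base $2/\ln2$ when two or more are allowed. The first AND node replaces paths by forests. The second gives many blocked nodes a large common set of predecessors to select from.

Several questions remain. Our description of the extremal graphs holds only for large $N$, and we have not found the point from which it applies. The best number of children for the second AND node is located only to within $o(\sqrt N)$. Finally, the extremal graphs are dense, whereas the graphs met in search usually have a small branching factor $b$. The number of MESs below a node is then at most $(2b+1)^N$, and its true exponential growth rate remains to be determined.
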